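# The Number and Length of Experiments Needed to Learn Linear-Quadratic Regulators Under a Cost Cap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much data is needed to learn a linear-quadratic regulator to relative accuracy $\varepsilon$ when no experiment may cost more than twice as much as running a given stabilizing controller. If the given loop has spectral radius $\rho$, then after a burn-in, order $d_xd_u(d_x+d_u)/((1-\rho)\varepsilon)$ samples suffice, and in the worst case this many are necessary. No system norm, gramian or Riccati solution enters this rate. The poles of the optimal loop instead set the length of the experiments. The rate is attained once experiments last four times the larger of the two loops' group delays, and shortening them by a constant factor can make the sample complexity exponential in the state dimension. On the exponentially hard system of Lee et al. (2023), our experiments need polynomially many samples, while white-noise experiments of the same cost need exponentially many.

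## 1 Introduction

The linear-quadratic regulator (LQR) is the standard test case for how much data reinforcement learning needs in continuous control. Lee et al. (2023) studied its offline version, in which the learner runs $N$ experiments of length $T$ with a stabilizing controller and a probing input of bounded energy. They showed that the global minimax complexity is infinite even for stable scalar systems, and that the excess cost can be exponential in the dimension for a stable chain. In both examples the optimal cost diverges too, while the probing energy stays fixed.

Their formulation contains another yardstick for experiments: the finite-horizon cost by which the learned controller is judged. Suppose each experiment is charged this cost, and may at most double the cost of normal operation. How many experiments are needed to come within a factor $1+\varepsilon$ of optimal, and how long must they be? We show that both answers are determined by poles.

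**Notation:** The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\lesssim$ hides universal constants. Sequences in $\ell^2$ are identified with power series in the delay $\zeta$, and a vector with an impulse at time zero. Integrals over the unit circle are normalized. For a stable transfer matrix $f$, we write $\|f\|_2^2=\int\|f\|_F^2$ and $\|f\|_\infty=\max_{|\zeta|=1}\|f(\zeta)\|$. Its adjoint on $\ell^2$ is $f^*$, and its pointwise conjugate transpose is $f^H$.

**Problem Formulation.** Consider
$$X_{t+1}=AX_t+BU_t+W_t,\qquad X_0=0,$$
with $d_x$ states, $d_u$ inputs, and i.i.d. noise $W_t\sim\mathcal N(0,\Sigma_W)$, $\Sigma_W\succ0$. Put $d=d_x+d_u$ and $Z_t=(X_t,U_t)$. The parameter $\theta=[A\ B]$ is unknown. The weights $Q\succeq0$, $R\succ0$ and a stabilizing gain $F$ are known, and $(A,Q^{1/2})$ is detectable.

For a gain $L$, let $A_L=A+BL$. Let $P_L$, $\Sigma_L$ and $J_L$ be its cost-to-go matrix, stationary state covariance and average cost, with $J_L=\infty$ if $A_L$ is unstable. Let $K$ be the optimal gain, $P=P_K$ and $\Psi=R+B^\top PB$. We assume $J_\star:=J_K>0$.

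The learner runs $N$ experiments from rest, observing $X_0,\dots,X_T$ in each. Its inputs may depend arbitrarily on past observations. The cost of experiment $n$ is
$$V_n=\frac1T\,\mathbf E\Big[\sum_{t<T}\big(X_t^\top QX_t+U_t^\top RU_t\big)+X_T^\top PX_T\ \Big|\ \text{earlier experiments}\Big].$$
Running $F$ alone gives $V_n\le J_F$, because $P\preceq P_F$. Given an allowance $b>0$, a learner returning $\hat K$ is *$(\varepsilon,\delta)$-successful* if, with probability at least $1-\delta$,
$$\max_nV_n\le J_F+b\qquad\text{and}\qquad J_{\hat K}\le(1+\varepsilon)J_\star .$$
We call the first condition the *cap*. The main case is $b=J_F$.

Let $N(\varepsilon,r)$ be the least $N$ for which one learner is $(\varepsilon,1/20)$-successful at every parameter within distance $r$ of $\theta$. The local sample complexity is
$$\mathcal S_T(\theta,b)=\lim_{r\to0}\ \liminf_{\varepsilon\to0}\ \varepsilon\,T\,N(\varepsilon,r).$$

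For a stable $d_x\times d_x$ matrix $M$ with eigenvalues $\lambda_i$ and spectral radius $\rho(M)$, define
$$\tau(M)=\max_{|\zeta|=1}\sum_i\frac{1-|\lambda_i|^2}{|1-\lambda_i\zeta|^2},\qquad\text{so that}\qquad d_x\le\tau(M)\le d_x\frac{1+\rho(M)}{1-\rho(M)}.$$
This is the peak group delay of the all-pass filter with these poles. We write $\tau_F=\tau(A_F)$ and $\tau_K=\tau(A_K)$.

### 1.1 Contributions

The formal versions of the following statement are Theorems 2.1, 3.1 and 3.2.

**Theorem 1.1 (Main result, informal).** *Let $b=J_F$ and $T\ge4\max\{\tau_F,\tau_K\}$. Over systems with $\rho(A_F)\le\rho$, the minimax rate is*
$$\frac{\text{excess cost}}{\text{optimal cost}}\asymp\frac{d_xd_u(d_x+d_u)}{(1-\rho)\times\#\text{ data points}}.$$

- An explicit adaptive experiment attains this rate while respecting the cap throughout. Conditioning enters only the burn-in, through a logarithm.
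- Repetition cannot replace length. Even for nilpotent $A$, experiments of length $T\ll\tau_K$ can need order $(d_x/T)(\tau_K/131T)^{2d_x-3}/\varepsilon$ samples. Rescaling the cost does not remove this hardness.
- On the chain of Lee et al. (2023), designed and white-noise experiments under the same cap are exponentially separated.

### 1.2 Related Work

**Learning Controllers Offline.** The guarantees of Dean et al. (2017), Mania et al. (2019) and Simchowitz and Foster (2020) are polynomial in Riccati or resolvent norms, as is the perturbation bound of Newton et al. (2026). These norms can be exponential in $d_x$. Exponential lower bounds appear in Tsiamis et al. (2022), Lee et al. (2023) and Zeng et al. (2023). They concern absolute cost or bounded input energy.

Wagenmaker et al. (2021) characterize the instance-optimal rate under an energy budget through a Hessian and a Fisher information, and show that design can beat naive probing by unbounded factors. Lee et al. (2026) give a characterization of this kind under partial observation. We evaluate the worst case explicitly, under a constraint that itself depends on the unknown system.

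**Experiment Design.** Charging an experiment for the performance it degrades is the idea of least costly identification (Bombois et al., 2006). Dean et al. (2018) explore safely under state and input constraints. Our design update is the D-optimal iteration of Wynn (1970), restricted to probes that the current data certify as safe.

**Techniques.** The sum defining $\tau$ appears in variance formulas for system identification (Ninness and Hjalmarsson, 2004). We treat model error as a disturbance, as in Dean et al. (2017), and use the Hankel bound of Boyd and Doyle (1987). Our use of Assouad's method under adaptive sampling follows Arias-Castro et al. (2013).

## 2 Excess Cost Upper Bound

The costs and the algorithm below are invariant under changes of state coordinates, so the analysis takes $\Sigma_W=I$. Poles enter through one lemma.

**Lemma 2.1.** *Let $M$ be stable, $f=(I-\zeta M)^{-1}D$ and $\Sigma=\sum_{t\ge0}M^tDD^\top(M^t)^\top$. Then on the unit circle*
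$$ff^H\preceq\tau(M)\Sigma,\qquad\text{and}\qquad\sum_{t\ge0}M^t\Sigma(M^t)^\top\preceq\tau(M)\Sigma .$$
*If $\Sigma\succ0$, then also $\|\Sigma^{-1/2}f(\zeta)\|_F^2\le\tau(M)$.*

*Proof.* By continuity we may assume $\Sigma\succ0$, and by a change of coordinates $\Sigma=I$. Then $DD^\top=I-MM^\top$, so
$$ff^H=(I-\zeta M)^{-1}+(I-\zeta M)^{-H}-I .$$
The trace of this matrix is the sum defining $\tau(M)$, which gives both pointwise bounds. Its Fourier coefficient of index $t\ge0$ is $M^t$. Hence $\sum_tM^t(M^t)^\top\preceq\int(ff^H)^2\preceq\tau(M)\int ff^H=\tau(M)I$. ∎

We next parametrize trajectories. Let $C=\operatorname{diag}(Q^{1/2},R^{1/2})$ and
$$Z_L=\begin{bmatrix}I\\L\end{bmatrix}(I-\zeta A_L)^{-1},\qquad Y=\Big(\zeta Z_KB+\begin{bmatrix}0\\I\end{bmatrix}\Big)\Psi^{-1/2},\qquad G=CZ_K .$$
Any $z=(x,u)\in\ell^2$ has a disturbance $w=x-\zeta\theta z$ and a deviation $v=\Psi^{1/2}(u-Kx)$, and $z=Z_Kw+Yv$. If $w$ is an impulse $x_0$, completing the square gives $\|Cz\|^2=x_0^\top Px_0+\|v\|^2$. Thus
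$$CY\text{ is an isometry},\qquad(CY)^*Gx_0=0,\qquad\|G\|_2^2=J_\star .\tag{1}$$

In particular $Z_F=Z_K+Y\Phi$, where $\Phi=\Psi^{1/2}(F-K)(I-\zeta A_F)^{-1}$ satisfies $\|\Phi\|_2^2=J_F-J_\star$. Lemma 2.1 gives
$$\|CZ_F(\zeta)\|_F^2\le\tau_FJ_F,\qquad\|\Phi(\zeta)\|_F^2\le\tau_FJ_F,\qquad\|G\|_\infty\le\gamma:=2\sqrt{\tau_FJ_F}.\tag{2}$$
So the given loop bounds the peak gain of the optimal loop, however slow the latter is. This is why $\tau_K$ is absent from the rate. Put $\mathcal Z=[\zeta Z_K\ \ \gamma Y]$.

**Lemma 2.2.** *There is a universal $c_1>0$ with the following property. If $\|\Delta\mathcal Z\|_\infty\le c_1/d_x$, then the model $\theta+\Delta$ has an optimal stabilizing gain $\hat K$, and on the true system*
$$J_{\hat K}-J_\star\lesssim\|G\Delta\mathcal Z\|_2^2 .$$

This lemma and the next two are proved in Appendix A. It remains to collect data that make $\Delta\mathcal Z$ small.

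A *probe* is a deterministic sequence $a=(a_0,\dots,a_{T-1})$, applied as $U_t=FX_t+a_t$. Let $\bar z=(\bar x,\bar u)$ be its noise-free response, and $\Gamma(a)=\frac1T\sum_{t<T}\bar z_t\bar z_t^\top$. The probe is *safe* if
$$\sum_{t<T}\|C\bar z_t\|^2+\bar x_T^\top P\bar x_T\le Tb .$$
By linearity, safe probes meet the cap.

A *design* $\nu$ is a finitely supported distribution on probes. Its mean Gram matrix is $\Gamma=\Gamma_F+\sum_a\nu_a\Gamma(a)$, where $\Gamma_F=\frac1T\sum_{t<T}\mathbf E Z_tZ_t^\top$ under $F$ alone. Under $F$, the state covariance at time $t$ is $\Sigma_F-A_F^t\Sigma_F(A_F^t)^\top$. For $T\ge4\tau_F$ and $\Gamma\succ0$, Lemma 2.1 therefore gives
$$\Gamma_F\succeq\frac34\begin{bmatrix}I\\F\end{bmatrix}\Sigma_F\begin{bmatrix}I\\F\end{bmatrix}^\top,\qquad\|\Gamma^{-1/2}Z_F(\zeta)\|_F^2\le\frac43\tau_F .\tag{3}$$

A *batch of size $m$* plays each probe $\lceil m\nu_a\rceil$ times, and gives each such experiment the weight $\alpha_n=\nu_a/\lceil m\nu_a\rceil$. It returns
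$$\bar\Gamma=\sum_n\frac{\alpha_n}T\sum_{t<T}Z_{t,n}Z_{t,n}^\top,\qquad\hat\theta=\Big(\sum_n\frac{\alpha_n}T\sum_{t<T}X_{t+1,n}Z_{t,n}^\top\Big)\bar\Gamma^{-1}.$$
Below, $\Delta=\hat\theta-\theta$, and $c_0$ is a sufficiently large universal constant.

**Lemma 2.3.** *Let $T\ge4\tau_F$, $\Gamma\succ0$, $\iota\ge2$ and $m\ge c_0\iota^2d^3$. With probability at least $1-4e^{-\iota}$, we have $0.9\,\Gamma\preceq\bar\Gamma\preceq1.1\,\Gamma$ and*
$$\|\Delta\Gamma^{1/2}\|^2\lesssim\frac{\iota^2d^2}{mT},\qquad\|G\Delta\mathcal Z\|_2^2\lesssim\frac{\iota^2J_\star}{mT}\max_{|\zeta|=1}\|\Gamma^{-1/2}\mathcal Z(\zeta)\|_F^2 .$$

Write $|z|_\Gamma^2=\sum_{t\ge0}z_t^\top\Gamma^{-1}z_t$, and $|z|_{\Gamma,T}^2$ for the same sum over $t<T$. The algorithm takes $b$, a batch size $m$, and an amplitude $\sigma_0>0$ with $\sigma_0^2\|R+B^\top P_FB\|\le b$. The amplitude may be very conservative.

1. Let $\nu$ be uniform on the $d_u$ safe probes $(\sigma_0\sqrt T\,e_j,0,\dots,0)$.
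2. Run a batch of size $m$. Over model trajectories from rest, that is, $\hat z\in\ell^2$ with $\hat x=\zeta\hat\theta\hat z$, solve
$$\max\ |\hat z|_{\bar\Gamma,T}^2\quad\text{subject to}\quad\frac{\|C\hat z\|^2}b+\frac{|\hat z|_{\bar\Gamma}^2}{1600\,d}\le\frac T4 .\tag{4}$$
3. If the value is at least $9dT$, let $a$ be the first $T$ terms of $\hat u-F\hat x$. Replace $\nu$ by $(1-\frac1{2d})\nu+\frac1{2d}\delta_a$ and return to step 2.
4. Otherwise, run a batch of size $\lfloor N/2\rfloor$ and return the optimal stabilizing gain of the new estimate.

The maximum in (4) is attained, since the objective has finite rank. The second term of the constraint keeps the probe where the model can be trusted. If a step is undefined or the experiments run out, the algorithm returns $F$.

**Lemma 2.4.** *Let $T\ge4\max\{\tau_F,\tau_K\}$. Suppose that $0.9\,\Gamma\preceq\bar\Gamma\preceq1.1\,\Gamma$ and $T\|\Delta\Gamma^{1/2}\|^2\le10^{-4}/(1+dJ_F/b)$. If the value of (4) is at least $9dT$, then $a$ is safe and $\operatorname{tr}(\Gamma^{-1}\Gamma(a))\ge4d$. Otherwise $\|\Gamma^{-1/2}Y\|_\infty^2\le10^4d/b$.*

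The burn-in depends on the logarithm of the dynamic range
$$\kappa=2+\sup_{a\text{ safe}}\frac1T\sum_{t<T}\Big(2\bar x_t^\top\Sigma_W^{-1}\bar x_t+\frac{d_u\|a_t\|^2}{\sigma_0^2}\Big)<\infty .$$
If $Q\succ0$, then
$$\kappa\le2+\frac{2b}{\lambda_{\min}(Q)\lambda_{\min}(\Sigma_W)}+\frac{b\,d_u\|R^{-1}+FQ^{-1}F^\top\|}{\sigma_0^2}.$$

**Theorem 2.1.** *Let $\delta\in(0,1)$, $k_0=\lceil3d\log\kappa\rceil$ and $\iota=\log(8k_0/\delta)$. Suppose*
$$T\ge4\max\{\tau_F,\tau_K\},\qquad m\ge c_0\iota^2d^3(1+J_F/b),\qquad N\ge c_0(d^2+k_0)(m+k_0).$$
*With probability at least $1-\delta$, every experiment meets the cap and*
$$\frac{J_{\hat K}-J_\star}{J_\star}\lesssim\log^2(8/\delta)\,\frac{\tau_F}{NT}\Big(1+d_ud\,\frac{J_F}b\Big).$$

*Proof.* Apply Lemma 2.3 to each of the first $k_0$ rounds, conditionally on the past. With probability at least $1-\delta/2$, Lemma 2.4 applies in all of them, so every probe added is safe.

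An update gives $\Gamma'\succeq(1-\frac1{2d})(\Gamma+\frac1{2d}\Gamma(a))$. Hence
$$\frac{\det\Gamma'}{\det\Gamma}\ge\Big(1-\frac1{2d}\Big)^d\Big(1+\frac{\operatorname{tr}(\Gamma^{-1}\Gamma(a))}{2d}\Big)\ge\frac32 .$$
By (3), the initial matrix $\Gamma_0$ satisfies $z^\top\Gamma_0^{-1}z\le\frac43\|x\|^2+d_u\|u-Fx\|^2/\sigma_0^2$. Every design of safe probes therefore has $\Gamma\preceq\kappa\Gamma_0$. So there are fewer than $k_0$ updates, and step 4 is reached after at most $k_0(m+d+k_0)\le N/4$ experiments.

At that point $\|\Gamma^{-1/2}Y\|_\infty^2\le10^4d/b$. Use $Z_K=Z_F-Y\Phi$, the bounds (2) and (3), and the fact that $Y$ has $d_u$ columns. This gives
$$\|\Gamma^{-1/2}\mathcal Z\|_\infty^2\lesssim\tau_F\Big(1+d\frac{J_F}b\Big),\qquad\|\Gamma^{-1/2}\mathcal Z(\zeta)\|_F^2\lesssim\tau_F\Big(1+d_ud\frac{J_F}b\Big).$$

Apply Lemma 2.3 to the last batch, with $\log(8/\delta)$ in place of $\iota$. The first bound gives $\|\Delta\mathcal Z\|_\infty^2\lesssim\iota^2d^3(1+J_F/b)/N\le(c_0d)^{-2}$, so Lemma 2.2 applies. The second bound then gives the claim. ∎

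Since $\tau_F$, $\tau_K$ and $J_F$ are continuous in $\theta$, and $\kappa$ is locally bounded, we obtain an asymptotic form.

**Corollary 2.1.** *If $T>4\max\{\tau_F,\tau_K\}$, then*
$$\mathcal S_T(\theta,J_F)\lesssim d_ud\,\tau_F\lesssim\frac{d_xd_u(d_x+d_u)}{1-\rho(A_F)} .$$

## 3 Sharpness and Consequences of the Upper Bound

Our lower bounds share one testing argument. Fix directions $\Delta_1,\dots,\Delta_p$ and let $\theta_\vartheta=\theta+\sum_j\vartheta_j\Delta_j$. Write $[\Delta_A\ \Delta_B]=\sum_j\vartheta_j\Delta_j$ and $\Delta_K=\Delta_A+\Delta_BK$. By Lemma B.1 of Simchowitz and Foster (2020), the derivative of the optimal gain in this direction is
$$\begin{aligned}K'&=-\Psi^{-1}\big(\Delta_B^\top PA_K+B^\top P\Delta_K+B^\top P'A_K\big),\\P'&=\sum_{t\ge0}(A_K^t)^\top\big(A_K^\top P\Delta_K+\Delta_K^\top PA_K\big)A_K^t .\end{aligned}\tag{5}$$
Define the sensitivity of the gain, and the information in experiment $n$, by
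$$H(\vartheta)=\operatorname{tr}(\Psi K'\Sigma_KK'^\top),\qquad I_n=\sum_{t<T}\sum_{j}\|\Sigma_W^{-1/2}\Delta_jZ_{t,n}\|^2 .$$

**Lemma 3.1.** *Suppose $H(\vartheta)\ge hJ_\star\|\vartheta\|^2$ for all $\vartheta$. Suppose also that, at every $\theta_\vartheta$ in a fixed neighborhood of $\theta$, a learner is $(\varepsilon,1/20)$-successful and $\mathbf E[I_n\mid\text{earlier experiments}]\le T\mathcal I$ whenever experiment $n$ meets the cap. Then, for $\varepsilon$ below a threshold independent of the learner,*
$$NT\gtrsim\frac{hp^2}{\mathcal I\varepsilon}.$$
*The same holds without the cap if $\mathbf E\sum_nI_n\le NT\mathcal I$.*

The proofs for this section are in Appendix B.

### 3.1 Dimensional Dependence

**Theorem 3.1.** *For all $d_x\ge2$, $d_u\ge1$ and $\rho\in[0,1)$, there is an instance with $\rho(A_F)\le\rho$ such that, for all $T$ and $b$,*
$$\mathcal S_T(\theta,b)\gtrsim\frac{d_xd_u(d_x+d_u)}{1-\rho}\cdot\frac{J_F}{J_F+b}.$$

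Corollary 2.1 is thus sharp up to a universal constant. With one input, the rate is quadratic in $d_x$. One factor comes from a disturbance concentrated in a band of width $(1-\rho)/d_x$. The other comes from order $d_x$ resonances inside that band, which must share the allowance.

### 3.2 Exponential Lower Bounds for Short Experiments

The condition $T\ge4\tau_K$ refers to a loop that the algorithm never runs. It is nevertheless necessary up to a constant.

**Theorem 3.2.** *Let $d_x\ge2$ and $r\in[1/2,1)$. There is a single-input instance with $A$ nilpotent, $F=0$, $\Sigma_W=I$ and $|\tau_K-(d_x-1)\frac{1+r}{1-r}|\le2$ such that, for all $T\ge d_x$,*
$$\mathcal S_T(\theta,J_F)\gtrsim\frac{d_x}T\Big(\frac{\tau_K}{131\,T}\Big)^{2d_x-3}.$$

For example, take $r=0.999$ and $d_x\ge3$. The plant forgets its past in $d_x$ steps. Yet $\mathcal S_T\gtrsim4^{d_x}$ for $T=4d_x$, while $\mathcal S_T\lesssim d_x^2$ for $T=8000\,d_x$. The optimal controller uses large, slowly varying inputs that the plant nearly blocks. A short experiment cannot build up such an input without breaking the cap.

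### 3.3 The Chain Revisited

The exponential example of Lee et al. (2023) is
$$A=\rho I+2\mathsf S,\quad B=e_{d_x},\quad Q=\Sigma_W=I,\quad R=1,\quad F=0,\tag{6}$$
where $\mathsf S$ has ones on the superdiagonal and $0<\rho<1$.

**Proposition 3.1.** *Fix $\rho$, let $d_x$ be large enough, and let $T=\lceil4\tau_F\rceil$ and $b=J_F$. Constants below may depend on $\rho$.*

1. *The algorithm of Section 2 is $(\varepsilon,1/20)$-successful on (6) with $NT=O(d_x^2/\varepsilon+d_x^6\log^2d_x)$.*
2. *Suppose a learner has expected input energy at most $\sigma^2NT$, and attains relative accuracy $\varepsilon$ with probability $0.95$, throughout a neighborhood of (6). For small $\varepsilon$, it needs $NT=\Omega\big((1+\rho)^{2d_x}/(d_x^2\sigma^2\varepsilon)\big)$.*
3. *Suppose a learner applies i.i.d. centered inputs in each experiment, with adaptively chosen variances, and is $(\varepsilon,1/20)$-successful throughout a neighborhood of (6). For small $\varepsilon$, it needs $NT=\Omega\big((1+\rho)^{2d_x}/(d_x^3\varepsilon)\big)$.*

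So measuring relative error does not by itself remove the exponential. The probes must also be shaped. They may be large at frequencies where the plant's gain is comparatively small, which the cap permits and a fixed energy budget does not.

## 4 Conclusion

Under a cap on the cost of each experiment, the poles of the given loop determine the worst-case sample complexity of offline LQR. The poles of the optimal loop determine how long the experiments must be. Our bounds match as $\varepsilon\to0$ when the allowance is comparable to $J_F$. We have not optimized the burn-in, and the exact constant in the length threshold remains open.

## References

- E. Arias-Castro, E. Candès, M. Davenport (2013). On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory* 59.
- X. Bombois, G. Scorletti, M. Gevers, P. Van den Hof, R. Hildebrand (2006). Least costly identification experiment for control. *Automatica* 42.
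- S. Boyd, J. Doyle (1987). Comparison of peak and RMS gains for discrete-time systems. *Systems & Control Letters* 9.
- S. Dean, H. Mania, N. Matni, B. Recht, S. Tu (2017). On the sample complexity of the linear quadratic regulator. arXiv:1710.01688.
- S. Dean, S. Tu, N. Matni, B. Recht (2018). Safely learning to control the constrained linear quadratic regulator. arXiv:1809.10121.
- S. Janson (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- B. Lee, I. Ziemann, A. Tsiamis, H. Sandberg, N. Matni (2023). The fundamental limitations of learning linear-quadratic regulators. arXiv:2303.15637.
- B. Lee, A. Tsiamis, N. Matni, M. Morari, J. Lygeros (2026). The fragility of learning LQG controllers. arXiv:2604.24442.
- H. Mania, S. Tu, B. Recht (2019). Certainty equivalence is efficient for linear quadratic control. arXiv:1902.07826.
- R. Newton, L. Balzano, P. Seiler (2026). A frequency domain approach to bounding Riccati equation perturbations. arXiv:2609.38515.
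- B. Ninness, H. Hjalmarsson (2004). Variance error quantifications that are exact for finite-model order. *IEEE Trans. Autom. Control* 49.
- M. Simchowitz, D. Foster (2020). Naive exploration is optimal for online LQR. arXiv:2001.09576.
- A. Tsiamis, I. Ziemann, M. Morari, N. Matni, G. Pappas (2022). Learning to control linear systems can be hard. arXiv:2205.14035.
- A. Wagenmaker, M. Simchowitz, K. Jamieson (2021). Task-optimal exploration in linear dynamical systems. arXiv:2102.05214.
- H. Wynn (1970). The sequential generation of D-optimum experimental designs. *Ann. Math. Statist.* 41.
- X. Zeng, Z. Liu, Z. Du, N. Ozay, M. Sznaier (2023). On the hardness of learning to stabilize linear systems. arXiv:2311.11151.

## A Proofs from Section 2

### A.1 Proof of Lemma 2.2

Let $\alpha=\|\Delta\mathcal Z\|_\infty\le1/10$, and put $D=\zeta\Delta Z_K$, $E=\zeta\Delta Y$ and $M=(I-D)^{-1}$. Then $\|D\|_\infty\le\alpha$, $\|E\|_\infty\le\alpha/\gamma$ and $\|M\|_\infty\le10/9$.

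*The optimum of the model.* A sequence $z\in\ell^2$ is a model trajectory from $x_0$ exactly when $w=x_0+Dw+Ev$, that is, $w=M(x_0+Ev)$. Its cost is $\|GMx_0+\Theta v\|^2$, where $\Theta=CY+GME$. By (1) and (2), $\|\Theta v\|\ge\frac89\|v\|$. So there is a unique minimizer $\hat v$, and it is linear in $x_0$. Tails of optimal trajectories are optimal, so these trajectories are generated by a static gain $\hat K$ that stabilizes the model.

By (1), the normal equation reads
$$\Theta^*\Theta\hat v=-(CY)^*GDMx_0-(GME)^*GMx_0 .$$
Let $\Upsilon$ be the matrix function with $\hat v=\Upsilon x_0$. Sum over a basis of initial states and use $GME=GE+GDME$. This gives
$$\|\Upsilon\|_2\lesssim\|GD\|_2+\gamma\|GME\|_2\lesssim\|G\Delta\mathcal Z\|_2 .\tag{7}$$
For a single $x_0$, the identity $DM=MD$ gives $\|\hat v\|\lesssim\gamma\|Dx_0\|+\alpha\|Gx_0\|$. With $\Lambda=\begin{bmatrix}\gamma\Delta\\\alpha C\end{bmatrix}$, we therefore have
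$$\|\hat v\|+\gamma\|Dx_0\|\lesssim\|\Lambda Z_Kx_0\|,\qquad\|\Lambda\mathcal Z\|_\infty\le3\gamma\alpha .\tag{8}$$

*The gain error.* Let $L=[\Psi^{1/2}(\hat K-K)\ \ 0]$ and $\lambda=\|L\mathcal Z\|_\infty<\infty$. Along the optimal model trajectory $\hat v=Lz$, so
$$\hat v=LZ_KM(x_0+E\hat v)+LY\hat v .\tag{9}$$
Substituting $Mx_0=x_0+MDx_0$ and using (8) gives
$$\|LZ_Kx_0\|\lesssim(1+\lambda/\gamma)\|\Lambda Z_Kx_0\| .$$

Drive $\mathcal Z$ with a unit-norm input supported on negative times. Its output from time zero onward is $Z_Kx_0$ for some state $x_0$, and $\|\Lambda Z_Kx_0\|\le3\gamma\alpha$ by (8). So the Hankel norm of $L\mathcal Z$ is $\lesssim\alpha(\gamma+\lambda)$.

The function $L\mathcal Z$ has no constant term, and its Hankel rank is at most $d_x$. Any scalar compression of it has its coefficients on the diagonal and first superdiagonal of its Hankel matrix. Their absolute sum is at most twice the nuclear norm of that matrix. Hence $\lambda\lesssim d_x\alpha(\gamma+\lambda)$, and $\lambda\le\gamma/2$ if $c_1$ is small.

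*The true loop.* Now $\|LY\|_\infty\le1/2$ and $\|LZ_KME\|_\infty\le\alpha$. Equation (9) gives $\|LZ_KM\|_2\lesssim\|\Upsilon\|_2$, and so $\|LZ_K\|_2\lesssim\|\Upsilon\|_2$. On the true system, $\hat K$ produces the deviation $(I-LY)^{-1}LZ_Kx_0\in\ell^2$. It is therefore stabilizing, and $J_{\hat K}-J_\star\le4\|LZ_K\|_2^2$. Now apply (7). ∎

### A.2 Proof of Lemma 2.3

Put $S_{t,n}=\Gamma^{-1/2}Z_{t,n}$ and
$$\hat\Gamma=\Gamma^{-1/2}\bar\Gamma\Gamma^{-1/2},\qquad\Omega=\sum_n\frac{\alpha_n}T\sum_{t<T}W_{t,n}S_{t,n}^\top .$$
Then $\mathbf E\hat\Gamma=I$ and $\Delta\Gamma^{1/2}=\Omega\hat\Gamma^{-1}$.

For $S\sim\mathcal N(\mu,\Sigma)$,
$$\mathbf E\|SS^\top-\mathbf ESS^\top\|_F^2=2\|\mu\|^2\operatorname{tr}\Sigma+(\operatorname{tr}\Sigma)^2+2\mu^\top\Sigma\mu+\operatorname{tr}(\Sigma^2)\le4\operatorname{tr}\Sigma\cdot\mathbf E\|S\|^2 .$$
By (3), each $S_{t,n}$ has covariance at most $\frac43I$. Use independence across experiments, convexity within each experiment, and $\alpha_n\le1/m$. This gives $\mathbf E\|\hat\Gamma-I\|_F^2\le6d^2/m$.

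The terms of $\Omega$ are martingale differences. Hence, for fixed matrices $M_1$ and $M_2$,
$$\mathbf E\|M_1\Omega M_2\|_F^2\le\frac{\|M_1\|_F^2\|M_2\|_F^2}{mT}.$$
With $\Xi=\max_\zeta\|\Gamma^{-1/2}\mathcal Z(\zeta)\|_F^2$, it follows that
$$\mathbf E\|\Omega\|_F^2\le\frac{d^2}{mT},\qquad\mathbf E\|G\Omega\|_2^2\le\frac{J_\star d}{mT},\qquad\mathbf E\|G\Omega\Gamma^{-1/2}\mathcal Z\|_2^2\le\frac{J_\star\Xi}{mT}.$$

These three random elements and $\hat\Gamma-I$ are Hilbert-space valued Gaussian polynomials of degree at most two. Any such polynomial $X$ satisfies $(\mathbf E\|X\|^\iota)^{1/\iota}\le(\iota-1)(\mathbf E\|X\|^2)^{1/2}$, by scalar hypercontractivity (Janson, 1997, Chapter 5) and Minkowski's inequality. So with probability at least $1-4e^{-\iota}$, each of the four norms is at most $e\iota$ times its root mean square.

On this event $\|\hat\Gamma-I\|\le0.1/\sqrt d$, which gives the first two claims. The third follows from
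$$\|G\Delta\mathcal Z\|_2\le\|G\Omega\Gamma^{-1/2}\mathcal Z\|_2+\|G\Omega\|_2\,\|\hat\Gamma^{-1}-I\|\sqrt\Xi .\qquad∎$$

### A.3 Proof of Lemma 2.4

A model trajectory $\hat z$ from rest has true disturbance $\zeta\Delta\hat z$. Thus $z=\hat z-\zeta Z_F\Delta\hat z$ is a true noise-free trajectory from rest, with the same $u-Fx$. By (2), (3) and the hypothesis,
$$|z-\hat z|_\Gamma\le0.01\,|\hat z|_\Gamma,\qquad\|C(z-\hat z)\|\le0.01\sqrt{b/d}\ |\hat z|_\Gamma .\tag{10}$$
The first bound holds for every sequence $\hat z\in\ell^2$. So $I-\zeta Z_F\Delta$ is invertible, and the correspondence is a bijection. The norms defined by $\Gamma$ and $\bar\Gamma$ differ by a factor of at most $1.1$.

Suppose $\hat z$ is feasible for (4), with value at least $9dT$. Then $|\hat z|_\Gamma\le22\sqrt{dT}$, so $\|Cz\|\le0.72\sqrt{Tb}$. The cost of $z$ from time $T$ onward is at least $x_T^\top Px_T$, so $a$ is safe. Also $|z|_{\Gamma,T}\ge(3/1.1-0.22)\sqrt{dT}\ge2\sqrt{dT}$, which is the trace bound.

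Next suppose $y:=\|\Gamma^{-1/2}Y\|_\infty>100\sqrt{d/b}$. We show that the value of (4) exceeds $9dT$. Let $y$ be attained at $\zeta_0$ on the unit vector $\xi$. Take $v_t=\zeta_0^{-t}\xi$ for $0\le t<T$, and $v_t=0$ afterwards. On $[0,T)$, the response $Yv$ is the steady-state sinusoid minus $Z_Kx_0$, where
$$x_0=\zeta_0(I-\zeta_0A_K)^{-1}B\Psi^{-1/2}\xi .$$

By Lemma 2.1, $x_0x_0^H$ is at most $\tau_K$ times the reachability gramian of $(A_K,B\Psi^{-1/2})$. So $x_0$ is reached by a past input of energy at most $\tau_K$, and $|Z_Kx_0|_\Gamma\le y\sqrt{\tau_K}$. Therefore
$$|Yv|_{\Gamma,T}\ge y\big(\sqrt T-\sqrt{\tau_K}\big)\ge y\|v\|/2 .$$

The real or the imaginary part of $v$ also satisfies $|Yv|_{\Gamma,T}\ge y\|v\|/2$. Rescale it to norm $10\sqrt{dT}/y$ and put $z=Yv$. Then
$$\|Cz\|\le0.1\sqrt{Tb},\qquad|z|_\Gamma\le10\sqrt{dT},\qquad|z|_{\Gamma,T}\ge5\sqrt{dT}.$$
By (10), the corresponding $\hat z$ has $\|C\hat z\|\le0.21\sqrt{Tb}$, $|\hat z|_{\bar\Gamma}\le11.3\sqrt{dT}$ and $|\hat z|_{\bar\Gamma,T}\ge4.4\sqrt{dT}$. It is feasible, with value above $9dT$. ∎

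## B Proofs from Section 3

### B.1 Proof of Lemma 3.1

Apply Markov's inequality to $\sum_nI_n\mathbf 1\{V_n\le J_F+b\}$, or to $\sum_nI_n$ in the version without the cap. With probability at least $0.9$, the learner is $\varepsilon$-accurate and $\sum_nI_n\le20NT\mathcal I$. The running sum is observable. Stop the learner before any transition that would take it past this bound.

Let $\vartheta$ range over $\{\pm\mu\}^p$ with $\mu^2=40\varepsilon/(hp)$. Let $K_\vartheta$ be the optimal gain at $\theta_\vartheta$, and put $\|L\|_\circ^2=\operatorname{tr}(\Psi L\Sigma_KL^\top)/J_\star$, evaluated at $\theta$. At every parameter,
$$J_L-J_\star=\operatorname{tr}\big(\Psi(L-K)\Sigma_L(L-K)^\top\big),\qquad\Sigma_L\succeq\Sigma_W .$$
So accurate gains converge to $K$ as $\varepsilon\to0$. For small $\varepsilon$, accuracy at $\theta_\vartheta$ then implies $\|\hat K-K_\vartheta\|_\circ^2\le2\varepsilon$. Differentiability gives $\|K_\vartheta-K_{\vartheta'}\|_\circ^2\ge\frac h2\|\vartheta-\vartheta'\|^2$.

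Estimate $\vartheta$ by the vertex whose gain is nearest to $\hat K$. On the good event, at most $4\varepsilon/(h\mu^2)=p/10$ signs are wrong. The expected number of wrong signs is thus at most $p/5$.

Flipping sign $j$ gives Kullback–Leibler divergence $2\mu^2\,\mathbf E_\vartheta\sum\|\Sigma_W^{-1/2}\Delta_jZ_{t,n}\|^2$, where the sum is over observed transitions. Its average over $j$ is at most $40\mu^2NT\mathcal I/p$. Assouad's lemma, Pinsker's inequality and concavity now give
$$\frac p5\ge\frac p2\Big(1-\sqrt{20\mu^2NT\mathcal I/p}\Big).$$
Rearranging proves the claim. ∎

### B.2 Proof of Theorem 3.1

We use the Laguerre filter of order $n\ge2$,
$$g(s)=\frac1{\sqrt n}\frac{\sqrt{1-\rho^2}}{s-\rho}\sum_{j<n}\Big(\frac{1-\rho s}{s-\rho}\Big)^j=c_g^\top(sI-A_g)^{-1}\ell ,$$
where $A_g$ is a real $n\times n$ matrix with all eigenvalues equal to $\rho$.

For $s=e^{i\omega}$, put $e^{i\varphi}=(s-\rho)/(1-\rho s)$. Then $|g|^2=\mathcal F_n(\varphi)\,d\varphi/d\omega$, where $\mathcal F_n$ is the Fejér kernel and $d\varphi/d\omega=|1+\rho e^{i\varphi}|^2/(1-\rho^2)$. The function $\mathcal F_n^2$ has nonnegative Fourier coefficients and mean $(2n^2+1)/(3n)$. Hence
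$$\int|g|^2=1,\qquad g(1)^2=n\frac{1+\rho}{1-\rho},\qquad\int|g|^4-1\ge\frac n{8(1-\rho)} .\tag{11}$$

In both constructions below, $R=I$ and $\Sigma_W=ll^\top+\varsigma I$ for a vector $l$, so $l^\top\Sigma_W^{-1}l\le1$. Since $H$, $J_\star$ and $J_F$ are linear in $\Sigma_W$, we compute at $\varsigma=0$ and choose $\varsigma>0$ small at the end. In both, $J_F\le2$ and the information per step is at most the stage cost. Lemma 3.1 therefore applies with $\mathcal I=2(J_F+b)$, and it suffices to show $hp^2\gtrsim d_xd_ud/(1-\rho)$.

**Case $d_x<4d_u$.** Take $n=d_x$, $A=A_g$, $B=0$, $F=0$, $Q=c_gc_g^\top$ and $l=\ell$. Let $\Delta_jz=\ell u_j$ for $j\le d_u$. Then $K=0$ and $J_F=J_\star=1$, and (5) gives $K'=-\vartheta\ell^\top PA$. The numbers $\ell^\top PA^t\ell$ are the Fourier coefficients of $|g|^2$, so
$$H(\vartheta)=\tfrac12\Big(\int|g|^4-1\Big)\|\vartheta\|^2 .$$
With $p=d_u$, the claim follows from (11).

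**Case $d_x\ge4d_u$.** Let $k=\lfloor d_x/(4d_u)\rfloor$ and $n=d_x-2kd_u\ge d_x/2$. Let $O_1,\dots,O_k$ be planar rotations through small, distinct, positive angles. Let $\mathbf e=(1,0)^\top$ and $r=\sqrt{1-\eta}$ with $\eta$ small. Define $S_j$ by $rO_jS_j-S_jA_g=\mathbf ec_g^\top$, and put $q_j=S_j\ell$. As $rO_j\to I$, we have $q_j\to g(1)\mathbf e$.

The state consists of $\phi\in\mathbb R^n$ and blocks $x_{ij}\in\mathbb R^2$ for $i\le d_u$ and $j\le k$. With scalar noise $w$,
$$x_{ij}^+=rO_jx_{ij}+\sqrt\eta\,(\mathbf eu_i+\delta_{i1}q_jw),\qquad\phi^+=A_g\phi+\ell w .$$
Write the first equation as $x^+=rOx+\sqrt\eta(B_0u+qw)$. Then $B_0^\top B_0=kI$ and $l=(\sqrt\eta q,\ell)$. Only $x$ is penalized, with weight
$$Q=\eta I+\frac{\eta r^2}{1+\eta k}O^\top B_0B_0^\top O .$$
The $p=kd_u$ perturbations are $\Delta_{ij}z=\sqrt\eta\,(\mathbf e^\top x_{ij})\,l$. The information per step is at most $\eta\|x\|^2\le x^\top Qx$.

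*The gain $F$.* The variables $\tilde x_{ij}=x_{ij}-\delta_{i1}\sqrt\eta S_j\phi$ satisfy
$$\tilde x^+=rO\tilde x+\sqrt\eta B_0\big(u+e_1c_g^\top\phi\big).$$
The pair $(O,B_0)$ is controllable, so some $F_0$ makes $rO+\sqrt\eta B_0F_0$ nilpotent. Let $F$ be the law $u=F_0\tilde x-e_1c_g^\top\phi$. Its poles are $0$ and $\rho$. It keeps $\tilde x=0$, so $J_F=\int|g|^2+O(\eta^2)\to1$.

*The optimal loop.* In all perturbed systems, $\phi$ is stable and affects neither $x$ nor the cost. We may therefore ignore it. Substitution in the Riccati equation gives $P=I$ and $\Psi=(1+\eta k)I$. The closed loop $M$ satisfies $\|M\|\le r$ and
$$M=(I-\eta D)O+O(\eta^2),\qquad D=\tfrac12I+B_0B_0^\top .$$

Let $\Pi(X)$ be the Cesàro mean of $(O^t)^\top XO^t$. This map removes the blocks $(ij,i'j')$ with $j\ne j'$, and averages the others over all rotations. In particular it sends a surviving block $\mathbf e\mathbf e^\top$ to $I/2$, so $\Pi(D)=I$. We claim that
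$$X_\eta:=\eta\sum_{t\ge0}(M^t)^\top XM^t\to\tfrac12\Pi(X)\qquad(\eta\to0).\tag{12}$$
Indeed, $\|X_\eta\|\le\|X\|$ and $X_\eta=M^\top X_\eta M+\eta X$, so every limit point $X_0$ commutes with $O$. Apply $\Pi$ to this equation and divide by $\eta$. In the limit, $\Pi(X)=\Pi(DX_0+X_0D)=2X_0$. The same argument applies with $M^\top$ in place of $M$.

*The sensitivity.* On $x$, the perturbation is $\Delta_A=\eta q\xi^\top$, where $\xi$ has blocks $\vartheta_{ij}\mathbf e$. Let $\eta\to0$, and then let the angles tend to zero. By (5) and (12):

- $\Sigma_K\to\frac12\Pi(qq^\top)$, which is $\frac14g(1)^2I$ on the blocks $(1j,1j)$ and zero elsewhere;
- $P'\to\frac12\Pi(q\xi^\top+\xi q^\top)$, whose block $(ij,1j)$ is $\frac14g(1)(1+\delta_{i1})\vartheta_{ij}I$;
- $K'/\sqrt\eta\to-B_0^\top\lim P'$, and $J_\star/\eta=\|q\|^2\to kg(1)^2$.

Consequently
$$\frac{H(\vartheta)}{J_\star}\to\frac{g(1)^2}{64k}\sum_{i,j}(1+\delta_{i1})^2\vartheta_{ij}^2 .$$
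We may thus fix the angles and $\eta$ so that $h=g(1)^2/(65k)$ is admissible. Since $k\ge d_x/(8d_u)$, (11) gives $hp^2\gtrsim d_x^2d_u/(1-\rho)$, as required. ∎

### B.3 Proof of Theorem 3.2

Let $k=d_x-1$, $\eta=1-r$ and $f(\zeta)=(1-r\zeta)^k=\sum_jf_j\zeta^j$. The state is $(y,\xi_1,\dots,\xi_k)$, with
$$y^+=(1+\vartheta)u+\sum_{j=1}^kf_j\xi_j+w_0,\qquad\xi_1^+=u+w_1,\qquad\xi_{j+1}^+=\xi_j+w_{j+1}.$$
The instance is $\vartheta=0$, and the stage cost is $y^2+Ru^2$. The matrix $A$ is nilpotent. Eliminating $\xi$ gives
$$y_{t+1}=\big((f+\vartheta)u\big)_t+\nu_t ,$$
where $\nu_t$ depends only on the noise, and $\mathbf E\nu_t^2\le J_F=1+\sum_jjf_j^2\le8^k$.

*Sensitivity.* First set $R=0$. Then $P=Q$ solves the Riccati equation, with gain $K_\vartheta=-(0,f_1,\dots,f_k)/(1+\vartheta)$. At $\vartheta=0$ we have $\Psi=J_\star=1$, and the closed-loop poles are $0,r,\dots,r$. So $\tau_K=1+k\frac{1+r}{1-r}$.

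Since $K'=-K$, the sensitivity $H(1)$ is the stationary variance of $u$. The noise $w_k$ alone contributes
$$r^{2k}\int|1-r\zeta|^{-2k}\ge\pi^{-1}8^{-k}\eta^{1-2k},$$
because $|1-re^{i\omega}|^2\le2\eta^2$ for $|\omega|\le\eta$.

The closed loop is stable and $\Psi>0$, so the implicit function theorem makes the stabilizing Riccati solution smooth in $(R,\vartheta)$ near $(0,0)$. Fix $R>0$ so small that $h\ge\frac148^{-k}\eta^{1-2k}$ and $\tau_K\le3k/\eta$, with $\tau_K$ in the stated range.

*Information.* Here $I_n=\sum_{t<T}u_t^2$. Convolution by $1/f$ on $[0,T)$ has norm at most
$$\sum_{t<T}\binom{t+k-1}{k-1}=\binom{T+k-1}k\le\Big(\frac{2eT}k\Big)^k .$$
For small $\vartheta$, convolution by $1/(f+\vartheta)$ has at most twice this norm. Since $P\succeq Q$, the cap bounds the conditional mean of $\sum_{t=1}^Ty_t^2$ by $2TJ_F$. We may therefore take $\mathcal I=24\cdot8^k(2eT/k)^{2k}$. Lemma 3.1 with $p=1$ gives
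$$\mathcal S_T\gtrsim\eta\Big(\frac k{16e\eta T}\Big)^{2k}\gtrsim\frac kT\Big(\frac{\tau_K}{131\,T}\Big)^{2k-1}.\qquad∎$$

### B.4 Proof of Proposition 3.1

Write $n=d_x$ and $f=K(I-\zeta A_K)^{-1}$. Let
$$S=1+\zeta fB=\frac{\det(I-\zeta A)}{\det(I-\zeta A_K)},\qquad\mu=\frac{2\zeta}{1-\rho\zeta}.$$
The open-loop map from input to state has entries $\mu^j/2$, $1\le j\le n$. The input component of $Y$ is $S/\sqrt\Psi$. So (1) gives the return difference identity
$$|S|^2\Big(1+\frac14\sum_{j=1}^n|\mu|^{2j}\Big)=\Psi\qquad(|\zeta|=1).\tag{13}$$

**Part 1.** Let $\lambda\ne0$ be an eigenvalue of $A_K$, and put $y=(1-\rho\lambda)(1-\rho/\lambda)/4$. Clearing denominators in (13) shows that $4y^n+\sum_{j<n}y^j=0$. Multiplying by $1-y$ gives $1+3y^n-4y^{n+1}=0$, so $|y|\ge7^{-1/n}$. For large $n$, it follows that
$$\rho\big(|\lambda|+|\lambda|^{-1}\big)\ge4\cdot7^{-1/n}-1-\rho^2\ge1+\rho^2 .$$
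Thus $|\lambda|\le\rho$, and $\tau_K\le\tau_F=n\frac{1+\rho}{1-\rho}$.

Let $\beta=\sum_t\|A^tB\|^2\le n(2/(1-\rho))^{2n}$. Since $A^te_j=\mathsf S^{n-j}A^tB$, we have $1\le\beta\le J_F\le n\beta$. So $\sigma_0^2=1/2$ is admissible, and $\kappa\le2+2J_F=e^{O(n)}$. Theorem 2.1 applies with $k_0=O(n^2)$ and $m=O(n^3\log^2n)$, which proves the claim.

**Part 2.** We use the direction $\Delta_1=[0\ B]$, as do Lee et al. (2023), so that $\mathcal I=\sigma^2$. From the state $B$, the first coordinate equals $2^{n-1}$ after $n-1$ steps, whatever the inputs. Hence $\Psi\ge4^{n-1}$. Since $|\mu|>1$, (13) gives $|S|^2\ge|1-\rho\zeta|^{2n}/(n+4)$. By Parseval and Cauchy–Schwarz,
$$\|S\|_2^2\ge\frac{(1+\rho)^{2n}}{(n+4)^2}.\tag{14}$$

Using $K=-B^\top PA_K$ in (5) gives
$$-\Psi K'=(\Psi-2)K+B^\top P'A_K,\qquad P'=-2\sum_t(A_K^t)^\top K^\top KA_K^t .$$
The row $B^\top P'A_K^j$ is the $j$th Fourier coefficient of $-2\,\overline{fB}\,f$. Also $\|fB\|_\infty\le1+\sqrt\Psi$ by (13). For $n\ge4$, we conclude that
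$$\sqrt{\Psi H(1)}\ge\big(\Psi-4-2\sqrt\Psi\big)\|f\|_2\ge\tfrac12\Psi\|f\|_2 .$$
Next, $f(I-\zeta A)=SK$ gives $\|f\|_2\ge\|K\|\|S\|_2/4$, and $\zeta fB=S-1$ gives $\|f\|_2^2\ge\|S\|_2^2-1$. For large $n$, therefore,
$$H(1)\gtrsim\Psi\,(1+\|K\|^2)\,\|S\|_2^2 .$$

It remains to bound $J_\star$. Since $[A\ \ 2B]=\rho[I\ \ 0]+2[0\ \ I]$, we have $AA^\top+4BB^\top\succeq(2-\rho)^2I$. Taking the trace of $P=I+A^\top PA-\Psi K^\top K$ then yields
$$\big((2-\rho)^2-1\big)J_\star\le\Psi\,(4+\|K\|^2).$$
So $h\gtrsim(1-\rho)\|S\|_2^2$. The claim follows from (14) and Lemma 3.1.

**Part 3.** By Lemma 2.1 with $D=B$, white noise of variance $\sigma^2$ gives $V_n\ge\frac34\sigma^2\beta$. The cap is $2J_F\le2n\beta$. By continuity, it forces $\sigma^2\le3n$ throughout a small neighborhood of (6). Apply Lemma 3.1 with $\mathcal I=3n$ and the value of $h$ from Part 2. ∎
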